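# Learning from Spike Trains in the Recurrent Random Neural Network: Unbiased Gradients in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Backpropagation obtains all the derivatives of a smooth network for about the price of running it once. We prove a counterpart for the recurrent random neural network, viewed as a spiking system with arbitrary input spike trains. Suppose that the cost changes by at most 1 per output spike or unit of final potential. One run of duration $T$ then yields unbiased estimates of all the derivatives, each bounded by $2T$ whatever the size of the network. The work is nearly linear in the size of the network and its run, plus one cost difference per weight. We also determine which local update rules can be added to the model. If examples may prescribe events of any type, and the orthogonal vectors conjecture holds, the gradient is available in near-linear time exactly when no rule increases $\ell_1$ distances. Otherwise it needs essentially quadratic time.**

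## 1 Introduction

Gradient descent is practical in large networks because all the derivatives together cost little more than the function itself (Baur and Strassen 1983). For smooth recurrent networks this principle extends to whole trajectories (Pearlmutter 1989). For stochastic spiking networks the chain rule is not directly available, since a weight governs discrete events, and one event can alter everything that follows it.

Gelenbe (1993a) avoided this difficulty in the random network model (RN) by differentiating its stationary solution (Gelenbe 1989). His algorithm needs constant Poisson inputs and a network in equilibrium, and it learns mean activities. In this paper we ask whether the spiking process itself, with its transients and its response to timed inputs, can be differentiated for the price of a run.

Several approaches to such gradients are known. Likelihood ratio estimates (Williams 1992) are unbiased and cheap, but their variance can grow with the network. Recomputing the outcome for each local change reduces the variance, at quadratic cost (Tokui and Sato 2017). Surrogate and linearized gradients take linear time but are biased (Neftci *et al.* 2019; Shekhovtsov *et al.* 2020). The stochastic derivatives of Arya *et al.* (2022) are unbiased in forward mode, while their reverse mode uses a smoothing that is biased in general. Spike times can be differentiated exactly when membrane potentials are continuous (Wunderlich and Pehle 2021; Holberg and Salvi 2024), but an RN weight also decides *where* a spike goes. The corresponding obstacle in queueing networks is familiar from perturbation analysis (Ho and Cao 1991), and the recent method of Che *et al.* (2024) accepts a bias to overcome it.

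We prove three main results. The first two concern costs that are Lipschitz in the output spikes and final potentials.

1. The RN has a gradient estimate that is unbiased, bounded independently of the network, and computable for all weights in near-linear time, given the cost differences (Theorem 1). We know of no earlier estimate with these three properties, even for the routing rates of a Jackson network, which is a special case.
2. With bounded firing rates, $O(\varepsilon^{-4}\log n)$ presentations bring an $n$-neuron RN to an approximately stationary point, in an averaged sense and with accuracy relative to its total firing capacity (Theorem 2). We make no claim about global minima.
3. The property of the RN that we use is necessary as well as sufficient (Theorem 3, in the Appendix). Necessity assumes the orthogonal vectors conjecture and allows examples to prescribe events of any type. For signals that do not deplete their sender, we prove the conditional lower bound with Poisson events alone.

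Some ingredients are classical. The derivative with respect to a Poisson rate is the mean effect of one added event (Reiman and Simon 1989). A single discrepancy between two coupled systems is the second class particle of interacting particle systems (Liggett 1999). The connection between distance-increasing gates and the ability to copy a bit comes from Mayr and Subramanian (1992). The new point is that an added spike creates *two* discrepancies, which may meet and separate many times, and that their exact joint effect can still be found in logarithmic time.

## 2 The Random Network Model Driven by Spike Trains

The state of the network is the vector $k\in\mathbb N^n$ of neuron potentials, with $n\ge2$. A *rule* is a map from $\mathbb N^a$ to $\mathbb N^a$. An *event* applies a rule, at a given time, to a list of $a$ distinct neurons. Write $x^+=\max(x,0)$ and $s=\min(k_i,1)$. The RN has five kinds of event:

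$$
\begin{array}{ll}
\text{positive input at } i: & k_i\mapsto k_i+1\\
\text{negative input at } i: & k_i\mapsto (k_i-1)^+\\
\text{excitation from } i \text{ to } j: & (k_i,k_j)\mapsto(k_i-s,\;k_j+s)\\
\text{inhibition from } i \text{ to } j: & (k_i,k_j)\mapsto(k_i-s,\;(k_j-s)^+)\\
\text{output at } i: & k_i\mapsto k_i-s,\ \text{ and } s \text{ spikes leave the network}
\end{array}\tag{2.1}
$$

We treat an output at time $t$ as an excitation of a new *register*, labeled $(i,t)$, which starts at 0 and is never used again.

A *link* $e$ is a rule together with its list of neurons. It has a weight $w_e\ge0$ and produces events, called *ticks*, as a Poisson process of rate $w_e$. Different links are independent. Links of the kinds in 2.1 are called *RN links*. In the notation of Gelenbe (1993a) their weights are $\Lambda(i)$, $\lambda(i)$, $w^+(i,j)$, $w^-(i,j)$, and $r(i)d(i)$. The firing rate $r(i)$ is the total weight of the excitation, inhibition, and output links leaving $i$. This is the usual RN without self-connections.

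An *example* consists of an initial state, a finite list of *prescribed events* at distinct times in $(0,T)$, and a cost function $\ell$. Typically the prescribed events are the input spike trains. A *run* applies the prescribed events and the ticks in order of time. Its *record* $Z$ is the vector of final contents of all neurons and registers, an absent register counting as 0. Thus $Z$ contains the final state and all the output spike trains.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm. The cost is a measurable function with

$$|\ell(Z)-\ell(Z')|\le\|Z-Z'\|\tag{2.2}$$

One such cost is the total absolute error of the output spike counts in a set of disjoint time bins. The quantity to be minimized is $J(w)=\mathbb E\,\ell(Z)$.

Let $m$ be the number of links, including those of weight zero that we wish to train. The *size* of the problem is

$$N=n+m+(\text{number of prescribed events})+T\sum_e w_e\tag{2.3}$$

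Up to a logarithmic factor, this is the expected work of simulating one run event by event. Arithmetic operations, random draws, and applications of a rule are counted at unit cost. Rules always belong to a fixed finite set.

We use the stationary solution only in Section 3.7.

**Theorem (Gelenbe 1989).** *Consider an RN without prescribed events. If numbers $0\le q_i<1$ satisfy*

$$q_i=\frac{\Lambda(i)+\sum_jq_jw^+(j,i)}{r(i)+\lambda(i)+\sum_jq_jw^-(j,i)}\tag{2.4}$$

*then $\pi(k)=\prod_i(1-q_i)q_i^{k_i}$ is a stationary distribution.*

**2.1 The Role of Depletion.** Call a rule $F$ *nonexpansive* if $\|F(k)-F(k')\|\le\|k-k'\|$ for all $k,k'$.

**Lemma 1.** *The rules of the RN are nonexpansive.*

*Proof.* This is clear for the inputs. Both $k_i-s$ and $s$ are nondecreasing functions of $k_i$, and their sum is $k_i$. Hence $k_i\mapsto(k_i-s,s)$ preserves distances. The remaining rules follow this map by $(k_j,s)\mapsto k_j+s$ or $(k_j,s)\mapsto(k_j-s)^+$, neither of which increases distances. □

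The lemma holds because a neuron gives up one unit of potential for each signal that it sends. We extend any nonexpansive rule to $\mathbb Z^a$ by first replacing negative arguments by 0. The extension is still nonexpansive.

## 3 Learning with the Spiking Network

Derivatives at a zero weight are understood to be one-sided.

**Theorem 1.** *Suppose that all rules are nonexpansive, as they are in the RN. For any network, any nonnegative weights, and any example satisfying 2.2, one run yields a number $G_e$ for every RN link $e$ such that*

$$\mathbb E\,G_e=\partial J/\partial w_e,\qquad |G_e|\le2T\tag{3.1}$$

*The run and all the $G_e$ are produced in $O(N\log N)$ expected operations, plus at most $m$ evaluations of differences $\ell(Z+\Delta)-\ell(Z)$ with $\|\Delta\|\le2$. Averaging $\lceil8\varepsilon^{-2}\ln(2m/\delta)\rceil$ independent runs gives all these derivatives to within $\varepsilon T$, with probability at least $1-\delta$.*

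No stability condition is needed, and neurons may be saturated. For the binned cost mentioned above, each difference involves at most two bins, so its evaluation fits within the time bound. The proof occupies Sections 3.1 to 3.4.

**3.1 The Gradient as the Effect of One Event.** Let $Z^{e,t}$ be the record obtained by adding a tick of $e$ at time $t$ and keeping all other events. Then

$$\frac{\partial J}{\partial w_e}=\int_0^T\mathbb E\,[\ell(Z^{e,t})-\ell(Z)]\,dt\tag{3.2}$$

To see this, let $c_j$ be the expected cost when $e$ has $j$ ticks, placed independently and uniformly in $(0,T)$. Then $J=\sum_jp_jc_j$, where $p_j=e^{-w_eT}(w_eT)^j/j!$. Differentiating term by term gives $T\sum_jp_j(c_{j+1}-c_j)$, which is 3.2.

This argument is valid for any rules, provided that $|\ell(Z)|$ grows at most linearly with the number of ticks. For nonexpansive rules the proviso follows from 2.2 and $\|F(k)\|\le\|k\|+\|F(0)\|$.

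We draw $t$ uniformly in $(0,T)$, independently of the run, and set

$$G_e=T\,[\ell(Z^{e,t})-\ell(Z)]\tag{3.3}$$

An added RN event changes the neurons and registers by a vector of norm at most 2, and later events cannot enlarge the difference. This proves 3.1.

Computing 3.3 by repeating the run for each link would take quadratic time. The following proposition removes that cost.

**Proposition 1.** *Fix any sequence of $M$ events with nonexpansive rules. After $O((n+M)\log(n+M))$ operations, the exact change in the record caused by adding any one RN event, at any time, can be found in $O(\log(n+M))$ operations.*

**3.2 Propagation of One or Two Units.** The events involving a neuron or register divide its history into *segments*, on each of which its value is constant. A segment either ends in an event, and is then an *input* of that event, or is *final*. The segments that begin at an event are its *outputs*. There are $O(n+M)$ segments.

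A *unit* is a segment together with a sign $\pm1$. To perturb the run by a unit is to add the sign to the value of the segment and recompute what follows. A unit *enters* an event if its segment is an input of that event.

Suppose that a unit $u$ enters an event with rule $F$ and unperturbed arguments $x$. The integer vector $F(x+u)-F(x)$ has norm at most 1. It is therefore either zero or a single unit on an output segment, which we call the *successor* of $u$.

The *path* of $u$ consists of $u$, its successor, the successor of that unit, and so on. It enters each event at most once. Let $\operatorname{end}(u)$ be its last unit if that unit lies on a final segment, and 0 otherwise. Perturbing by $u$ changes the record by exactly $\operatorname{end}(u)$.

The effects of two units need not add. Let $(k_i,k_j)=(1,0)$, and let the run consist of an excitation from $i$ to $j$ followed by a negative input at $j$. An additional, earlier excitation leaves the record unchanged. It creates a negative unit at $i$ and a positive unit at $j$. Taken alone, the first of these vanishes, while the second survives to the end.

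For two units $u,v$, possibly on the same segment, let $\Delta(u,v)$ be the change in the record when both are applied. Their paths *meet* at an event if both enter it.

**Lemma 2.** *If the paths of $u$ and $v$ never meet, then $\Delta(u,v)=\operatorname{end}(u)+\operatorname{end}(v)$. Otherwise let $g$ be their first meeting, entered through the units $u^*$ and $v^*$. Then $\Delta(u,v)=\Delta(u^*,v^*)$.*

*Proof.* Process the events in order, stopping before $g$ if $g$ exists. We claim that the change in each segment produced so far is the sum of the signs of the units of the two paths that lie on it.

The claim holds for the initial segments. Each event processed is entered by at most one path, so its arguments differ from the original ones by at most one unit. Its outputs therefore change by the successor of that unit, if there is one. To this we add $u$ or $v$ if they lie on these outputs. The claim follows by induction.

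If there is no meeting, apply the claim to the final segments. Otherwise, on reaching $g$, the only perturbations not consumed by earlier events are $u^*$ and $v^*$. □

We now tabulate $\Delta(u,v)$ for all pairs of units that enter a common event. There are $O(1)$ pairs per event. The table is filled backward in time. For a pair entering $g$, the vector $F(x+u+v)-F(x)$ has norm at most 2, so it is a sum of at most two units on the outputs of $g$.

1. If it is zero, the entry is zero.
2. If it is one unit $u'$, the entry is $\operatorname{end}(u')$.
3. If it is two units, apply Lemma 2. Any meeting of their paths is later than $g$, so the required entry is already known.

Every entry has norm at most 2 and takes constant space. It remains to find first meetings quickly, although a path may be as long as the run.

**3.3 Finding the First Meeting.** This task resembles the heaviest induced ancestor problem of Gagie *et al.* (2013). We use path copying (Driscoll *et al.* 1989).

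**Lemma 3.** *Let $U=O(n+M)$ be the number of units. After $O(U\log U)$ operations, the first meeting of any two paths and the units through which they enter it can be found, or its absence reported, in $O(\log U)$ operations.*

*Proof.* The units form a forest in which the parent of a unit is its successor. Number them in depth-first order. For every unit $v^*$, the set $I(v^*)$ of units whose paths contain $v^*$ is then an interval.

Take a balanced binary tree with leaves $1,\dots,U$. Any interval is the disjoint union of the leaf sets of $O(\log U)$ nodes, which together have $O(\log U)$ ancestors. We say that these nodes *cover* the interval.

For each unit $u$, backward in time, we build a labeled version of this tree. If $u$ lies on a final segment, its version has no labels. If $u$ enters $g$, start from the version of its successor, or from the unlabeled tree if it has none. For each unit $v^*$ entering $g$, write the label $(g,u,v^*)$ on the nodes covering $I(v^*)$, replacing any label already there. Only these nodes and their ancestors are copied, and all other nodes are shared. Each version thus costs $O(\log U)$ operations.

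Given $u$ and $v$, descend to leaf $v$ in the version of $u$, and return the label encountered whose event is earliest. By construction, every label encountered describes a meeting of the two paths.

Conversely, let $(g,u^*,v^*)$ describe their first meeting. This label was written on a node along the descent to $v$ when the version of $u^*$ was built. No other label for $g$ was written on that node, because the intervals of distinct units entering $g$ are disjoint. A replacement made between the versions of $u^*$ and $u$ would describe a meeting earlier than $g$, which is impossible. Hence the label is still present and is returned. □

*Proof of Proposition 1.* Compute the successors and ends in linear time, build the structure of Lemma 3, and fill the table with $O(M)$ queries to it. For an added RN event, find the current segments of its neurons by binary search and apply the rule to their values.

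For an input, excitation, or inhibition, the change consists of at most two units. An output contributes at most one unit, together with the content of its new register. The value of a segment is read only at its end, so it is immaterial that these units arise partway through their segments. Lemma 2, one query, and the table now give the change in the record. □

**3.4 Complexity.** The complete gradient computation is as follows.

1. Generate and sort the events, run the network, and store its segments.
2. Compute the successor and the end of each unit.
3. Build the trees of Lemma 3 and then the table of pairs, backward in time.
4. Draw $t$. For each RN link $e$, find $Z^{e,t}-Z$ and evaluate 3.3.

These steps take $O((n+M+m)\log(n+M))$ operations. Since $M$ is a constant plus a Poisson variable, the expectation is $O(N\log N)$. By 3.1 and Hoeffding's inequality, an average of $K$ runs misses a given derivative by more than $\varepsilon T$ with probability at most $2e^{-K\varepsilon^2/8}$. A union bound completes the proof of Theorem 1. □

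For comparison, let $M_e$ be the number of ticks of $e$. The likelihood ratio estimate with a constant baseline $b$ is $(\ell(Z)-b)(M_e/w_e-T)$. Suppose that the network consists of independent parts whose costs are added. The variance of this estimate is then at least $T/w_e$ times the total variance of the costs of the parts not containing $e$. It grows with the network and diverges as $w_e\to0$, whereas the variance of $G_e$ is at most $4T^2$. Zero weights matter here, since the algorithm of Gelenbe (1993a) sets weights to zero and must later decide whether to raise them again.

**3.5 The Number of Presentations.** Consider an RN in which we train excitation, inhibition, and output weights subject to $r(i)\le\bar r(i)$. Give each neuron a slack coordinate, whose derivative and estimate are 0. It then has at most $2n$ nonnegative coordinates, with sum $\bar r(i)$. Let $\mathcal W$ be the resulting product of simplices, and let

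$$R=T\sum_i\bar r(i)$$

be the total firing capacity of a run.

Examples of duration $T$ satisfying 2.2 are drawn independently from a fixed distribution. In this section $J$, assumed finite, includes the average over examples. Equation 3.1 still holds, by dominated convergence. It shows that $J$ varies by at most $4R$ on $\mathcal W$.

Following the idea of Goldstein (1977), call $w\in\mathcal W$ *$\varepsilon$-stationary* if

$$\max_{v\in\mathcal W}\ \bar g\cdot(w-v)\le\varepsilon R$$

for some average $\bar g$ of gradients of $J$ at nearby points of $\mathcal W$. Nearby means that, for every $i$, the coordinates of neuron $i$ differ from those of $w$ by at most $\varepsilon\bar r(i)$ in norm.

**Theorem 2.** *In this setting, for $0<\varepsilon<1$ and any initial point of $\mathcal W$, an $\varepsilon$-stationary point is found with probability at least $3/4$ after $O(\varepsilon^{-4}\log n)$ runs. The implied constant is absolute.*

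*Proof.* We combine 3.1 with exponential weights, using the conversion method of Cutkosky *et al.* (2023). Put

$$K=\lceil2048\,\varepsilon^{-2}\ln(2n)\rceil,\qquad P=\lceil64\,\varepsilon^{-2}\rceil,\qquad\eta=\sqrt{2\ln(2n)/K}\le\varepsilon/32$$

There are $P$ rounds. A round starts at the current weights $w_0$, with an auxiliary point $v_0\in\mathcal W$ that divides each $\bar r(i)$ equally. For $j=0,\dots,K-1$:

1. Set $w_{j+1}=w_j+\frac{\varepsilon}{2K}(v_j-w_0)$.
2. Draw $z_j$ uniformly between $w_j$ and $w_{j+1}$. Run a new example with weights $z_j$, obtaining the vector $G_j$ of Theorem 1.
3. Multiply coordinate $e$ of $v_j$ by $\exp(-\eta G_{j,e}/(2T))$, and rescale the coordinates of each neuron $i$ to sum to $\bar r(i)$. This gives $v_{j+1}$.

The next round starts at $w_K$. The result is the starting point of a uniformly chosen round.

Each $w_j$ and $z_j$ is a convex combination of $w_0$ and the auxiliary points, with weight at least $1-\varepsilon/2$ on $w_0$. It therefore lies in $\mathcal W$ and is near $w_0$ in the required sense. Let $g_j=\nabla J(z_j)$, and let $\bar g$ and $\bar G$ be the averages of $g_j$ and $G_j$ over the round. Put $\Gamma=\max_v\bar g\cdot(w_0-v)\ge0$.

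For at most $2n$ alternatives with losses in $[-1,1]$, exponential weights have regret at most $\ln(2n)/\eta+\eta K/2=\eta K$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Summing over neurons gives

$$\frac1K\sum_jG_j\cdot v_j\le\min_{v\in\mathcal W}\bar G\cdot v+2R\eta$$

Each coordinate of $G_j-g_j$ is a martingale difference, conditionally confined to an interval of length $4T$. By Hoeffding's lemma, the expected maximum of $\bar G-\bar g$ over the coordinates of one neuron is at most $2T\eta$. Hence $\mathbb E\max_v(\bar G-\bar g)\cdot v\le2R\eta$. Also $\mathbb E\,G_j\cdot v_j=\mathbb E\,g_j\cdot v_j$. Since $z_j$ is uniform on its segment,

$$\mathbb E[J(w_K)-J(w_0)]=\frac{\varepsilon}{2K}\sum_j\mathbb E\,g_j\cdot(v_j-w_0)\le\frac\varepsilon2\,(4R\eta-\mathbb E\,\Gamma)$$

Sum over the rounds. The total decrease is at most $4R$, so the mean of $\Gamma$ in a random round is at most $4R\eta+8R/(\varepsilon P)\le\varepsilon R/4$. Markov's inequality completes the proof. □

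**3.6 A Rule That Runs Forward in Time.** For positive weights the backward pass can be dropped, at the price of a weaker variance bound. We use the ticks that actually occurred, as in the phantom method of Brémaud and Vázquez-Abad (1992).

Write $V(u)=\ell(Z+\operatorname{end}(u))-\ell(Z)$. Let $e$ be an excitation, inhibition, or output link leaving $i$. Whenever a tick of $e$ changes the receiving neuron or register, there is a unit on the receiver's new segment that reverses this change. Let $\mathcal U_e$ be the set of these units. Let $\mathcal S_i$ be the set of segments on which $k_i>0$, and let $|\sigma|$ be the duration of a segment $\sigma$. Define

$$H_e=\sum_{\sigma\in\mathcal S_i}|\sigma|\,V(\sigma,-1)-\frac1{w_e}\sum_{u\in\mathcal U_e}V(u)\tag{3.4}$$

**Proposition 2.** *Under the assumptions of Theorem 1, if $w_e>0$, then $\mathbb E\,H_e=\partial J/\partial w_e$ and $\mathbb E\,H_e^2\le4T^2+T/w_e$. All the $H_e$ can be computed with $O(1)$ operations per event as the run proceeds, followed by $O(n+M+m)$ operations and cost differences at time $T$.*

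*Proof.* Let $Z^{i,t}$ be the record with an added negative input at $i$ at time $t$. This event acts like a tick of $e$ whose signal is lost. Split the difference in 3.2 as

$$[\ell(Z^{i,t})-\ell(Z)]+[\ell(Z^{e,t})-\ell(Z^{i,t})]$$

The first bracket integrates to the first sum in 3.4.

For the second, let $\omega$ be the set of all ticks. Mecke's formula (Last and Penrose 2017, Theorem 4.1) states that

$$\mathbb E\sum_{t:\,(e,t)\in\omega}f(t,\omega)=w_e\int_0^T\mathbb E\,f(t,\omega\cup\{(e,t)\})\,dt$$

Take $f(t,\omega)$ to be the cost of the run minus its cost when the signal of the tick $(e,t)$ is lost. The sum on the left is $-\sum_{u\in\mathcal U_e}V(u)$, and the integrand on the right is the mean of the second bracket. This proves unbiasedness. Since $|V|\le1$, we have $|H_e|\le T+M_e/w_e$, which gives the second moment.

To compute 3.4, keep a linked list for each of the two current units of every neuron and register. Each term of 3.4 places an entry in the list of its unit, recording its coefficient and its neuron or link. An entry for a segment $\sigma$ is placed just before $\sigma$ ends. At an event, the list of each entering unit is joined to the list of its successor, or discarded if there is none. At time $T$, every entry in the list of a final unit $u$ contributes its coefficient times $V(u)$. □

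**3.7 The Stationary Limit.** The gradient of Gelenbe (1993a) is a limiting case of 3.3.

**Proposition 3.** *Consider an RN without prescribed events whose Markov chain is irreducible. Suppose that 2.4 has a solution with $0<q_i<1$ that is differentiable in $w_e$ near the current weights. Draw the initial state from $\pi$, and let $\ell=\sum_ib_i\mathbf 1[k_i(T)>0]$ with constants $|b_i|\le1$. Then*

$$\lim_{T\to\infty}\mathbb E\,G_e=\sum_ib_i\,\partial q_i/\partial w_e$$

*Proof.* Let $J_T(k)$ be the expected cost from initial state $k$. Stationarity gives $\sum_k\pi(k)J_T(k)=\sum_ib_iq_i$ for all nearby values of $w_e$. The product of geometric laws $\pi$ is differentiable in $\ell_1$, and $|\partial J_T(k)/\partial w_e|\le2T$ uniformly in $k$. We may therefore differentiate:

$$\mathbb E\,G_e+\sum_k\frac{\partial\pi(k)}{\partial w_e}J_T(k)=\sum_ib_i\frac{\partial q_i}{\partial w_e}$$

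By ergodicity, the bounded numbers $J_T(k)$ tend to a limit independent of $k$. Since $\sum_k\partial\pi(k)/\partial w_e=0$, the second term tends to zero. □

With $b_i=a_i(q_i-y_i)$, the limit is the derivative of the quadratic error $\frac12\sum_ia_i(q_i-y_i)^2$ used in that paper.

## Appendix: Necessary and Sufficient Conditions for a Fast Gradient

It is natural to enrich the RN with other rules. In this appendix we determine which additions preserve Theorem 1.

The *orthogonal vectors problem* asks, for sets $X,Y\subset\{0,1\}^d$ of $\nu$ vectors each, whether some $x\in X$ has a *partner* $y\in Y$ with $x\cdot y=0$. The *orthogonal vectors conjecture* says that no randomized algorithm solves this problem in time $O(\nu^{2-\gamma}d^{\,c})$ for constants $\gamma>0$ and $c$. It follows from the strong exponential time hypothesis for randomized algorithms (Williams 2005). Barriers to the related task of simulating all single faults in a Boolean circuit go back to Harel and Krishnamurthy (1987).

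Fix a finite set $\mathcal R$ of rules containing those of the RN. An instance of the *gradient problem for $\mathcal R$* is a network and an example whose links and prescribed events use rules from $\mathcal R$, with $T=1$ and cost $\min(1,k_1(T))$. The task is to find the derivatives for all RN links to within $1/4$, with probability at least $2/3$.

**Theorem 3.** *If every rule in $\mathcal R$ is nonexpansive, the gradient problem can be solved in expected time $O(N\log^2N)$. Otherwise, under the orthogonal vectors conjecture, it cannot be solved in expected time $O(N^{2-\gamma})$ for any $\gamma>0$.*

*Proof.* The first statement follows from Theorem 1. For the second, we simulate Boolean circuits by prescribed events. A bit is the potential of a neuron, and each operation uses fresh neurons, initially at 0.

*Disjunction.* Send two bits by excitation into one fresh neuron. A single excitation from that neuron into another produces their disjunction.

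*Negation.* Give a fresh neuron one positive input, and inhibit it once from the bit.

*Copying.* Let $F$ be a rule that is not nonexpansive. By the triangle inequality along a shortest lattice path, there are a state $k$ and a coordinate vector $\mathbf e_i$ such that $D=F(k+\mathbf e_i)-F(k)$ has norm at least 2. Bring fresh neurons to the state $k$ by positive inputs, send the bit $b$ into coordinate $i$, and apply $F$. The result is $F(k)+bD$.

Now give coordinate $j$ exactly $\min(F_j(k),F_j(k+\mathbf e_i))$ negative inputs. It then holds $|D_j|\,b$ or $|D_j|(1-b)$. Apply $|D_j|$ excitations from it into separate fresh neurons. Over all $j$ this produces at least two bits, each known to equal either $b$ or $1-b$. After negating where necessary, we have two copies of $b$.

Each operation uses a bounded number of neurons and events. Given $X$ and $Y$, we can therefore evaluate the circuit

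$$C(b)=\bigvee_{y\in Y}\neg\bigvee_{c:\,y_c=1}\ \bigvee_{x\in X:\,x_c=1}b_x\tag{A.1}$$

with $O(\nu d)$ neurons and events, computing each of the $d$ innermost disjunctions once. Schedule these events in $(0.9,1)$, and let neuron 1 receive the result. Each bit $b_x$ is a neuron that starts at 0 and has a positive input link $e_x$ of weight zero. There are no other links.

The unperturbed cost is $C(0)=1$. A tick of $e_x$ added before time $0.9$ leaves the cost at 1 if $x$ has a partner, and makes it 0 otherwise. By 3.2, the derivative for $e_x$ is at least $-0.1$ in the first case and at most $-0.9$ in the second. Accuracy $1/4$ distinguishes these cases, and $N=O(\nu d)$. □

This construction uses prescribed internal events and zero weights. If depletion is removed, neither device is needed. Define *nondepleting* excitation and inhibition as in 2.1, but with $k_i$ left unchanged.

**Proposition 4.** *Consider feedforward networks made of positive input links and nondepleting links, with no prescribed events. Let $T=1$, and let the cost be the final potential of one neuron. Under the orthogonal vectors conjecture, the derivatives for the input links of weight 1 cannot all be found to within $1/4$, with probability $2/3$, in expected time $O(N^{2-\gamma})$ for any $\gamma>0$.*

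*Proof.* Put $\beta=10^{-6}$, $\kappa=5\ln(4\nu d)$, and $L=\nu/\beta^2$. Take neurons $S_x,A_x$ for $x\in X$, neurons $C_c$ for $1\le c\le d$, neurons $B_y$ for $y\in Y$, and two further neurons $Q$ and $Q'$. Each $B_y$ starts at 1, and all other neurons start at 0. The cost is the final potential of $Q'$. The links are as follows.

| Link | Type | Weight |
|---|---|---|
| into each $S_x$, and into $Q$ | positive input | $1$ |
| $h_x:S_x\to A_x$ | nondepleting excitation | $\beta/\nu$ |
| $A_x\to C_c$, if $x_c=1$ | nondepleting excitation | $\kappa$ |
| $C_c\to B_y$, if $y_c=1$ | nondepleting inhibition | $\kappa$ |
| $B_y\to Q$ | nondepleting inhibition | $1/\beta$ |
| $Q\to Q'$ | nondepleting excitation | $L$ |

Thus $N=O(\nu d\log(\nu d))$. We use three observations.

1. Given the history of $Q$, the mean cost is $L$ times the time for which $Q$ is positive.
2. If a specified $B_y$ stays positive, then $Q$ is dominated by an initially empty M/M/1 queue of load $\beta$. The mean cost is then at most $\beta L$.
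3. An added input at $S_x$ cannot lower the cost. With the ticks fixed, each layer depends monotonically on the preceding one, and exactly two of these dependences are decreasing.

Suppose that $x$ has a partner $y$. An added input at $S_x$ has no effect on the cost unless $h_x$ ticks, which has probability at most $\beta/\nu$. Independently, some other $h_{x'}$ ticks with probability at most $\beta$, and if none does then $B_y$ stays positive. By 3.2, the derivative for the input of $S_x$ is at most $(\beta/\nu)(2\beta L)=2$.

Suppose now that $x$ has no partner, and add the input at a time $t<1/5$. Consider four independent conditions:

- $S_x$ receives no other input.
- $h_x$ ticks in $(1/5,2/5)$.
- No other $h_{x'}$ ticks.
- All links $A\to C$ tick in $(2/5,3/5)$, and all links $C\to B$ tick in $(3/5,4/5)$.

Their probabilities are at least $e^{-1}$, $\beta/(10\nu)$, $1/2$, and $1/2$. They hold together with probability at least $\beta/(110\nu)$.

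Condition on all four. Without the added input, every $B_y$ stays positive and the mean cost is at most $\beta L$. With it, every $B_y$ is zero from time $4/5$ on. With probability at least $1/11$, neuron $Q$ then receives an input in $(4/5,9/10)$ and remains positive, so the mean cost is at least $L/110$. By the third observation, the derivative is at least

$$\frac15\cdot\frac{\beta}{110\nu}\cdot L\left(\frac1{110}-\beta\right)>16$$

The estimates therefore reveal which $x$ have partners. □

**Remark.** The exponent 2 in Theorem 3 is exact, since repeating the run for each link solves the gradient problem in expected time $O(N^2\log N)$ for any rules.

The criterion is easy to apply. Excitation remains nonexpansive if it requires $k_i\ge\theta$ for a threshold $\theta\ge1$, if the receiver has a finite capacity, or if the signal goes to the less excited of two receivers. It fails to be nonexpansive if one unit of potential sends signals to two receivers, or if firing at a threshold $\theta\ge2$ resets the potential to 0. The triggered movements of Gelenbe (1993b) also fail, since they send the adjacent states $(0,1,0)$ and $(1,1,0)$ to $(0,1,0)$ and $(0,0,1)$. Networks with triggers have product form solutions. Under the assumptions of Theorem 3, product form alone therefore does not provide a fast gradient for the spiking process.
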